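# Interior Point versus Closedness Conditions in Evenly Convex Lagrange Duality

Claude

*Autonomous unpublished manuscript*

**Abstract** In Lagrange duality for lower semicontinuous convex problems, the interior point regularity condition implies the closedness-type one. This can fail for their evenly convex counterparts, and we ask for which objective functions it remains true. In a Banach space, the implication holds for all continuous convex constraints if and only if the domain of the objective is weakly compact or at most one-dimensional. It holds for all systems of at most $m$ continuous affine constraints if and only if every continuous linear image of the domain in $\mathbb R^{m+1}$ is evenly convex. In a separable nonreflexive Banach space, the largest such $m$ can be prescribed arbitrarily, the domain being the unit ball of an equivalent norm. In a Banach space containing $\ell_\infty$, a single affine constraint breaks the implication whenever the domain is bounded and closed and has non-empty interior.

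**Keywords** Evenly convex function · Regularity condition · Strict Farkas lemma · Weak compactness · Renorming

**Mathematics Subject Classification** 90C25 · 52A07 · 46B03

## 1 Introduction

Fenchel [1] gave the name *evenly convex* (*e-convex*) to the sets that can be described by strict linear inequalities. In finite dimension, their separation properties were studied in [2], their sections and projections in [3], and their role in linear inequality systems in [4]. Functions with e-convex epigraph were introduced in [5], and a conjugation adapted to them, the *c-conjugation*, in [6]. The monograph [7] surveys the theory.

Fajardo [8] used c-conjugation to obtain two regularity conditions for strong duality, one of interior point type and one of closedness type. Fajardo, Rodríguez and Vidal [9] specialized them to the Lagrange dual of
$$\inf f(x)\quad\text{s.t.}\quad g_t(x)\le 0,\ t\in T,\tag{P}$$
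under the names $(C4_L)$ and $(C5_L)$. Later work treats stable duality [10], converse and total duality [11], and DC problems [12].

In the classical theory, the interior point condition implies the closedness-type one [13]. The comparison in [9] ends with an example intended to show that $(C4_L)$ does not imply $(C5_L)$. That example does not actually satisfy $(C4_L)$ (see Remark 3.1), but its conclusion is correct. It suggests a question that we have not found in the literature:

*For which objective functions does $(C4_L)$ imply $(C5_L)$, and how many constraints are needed to make the implication fail?*

Strong duality holds under either condition. What $(C5_L)$ adds is a Farkas lemma for strict inequalities: an affine function that is positive on the feasible part of $\operatorname{dom}f$ has multipliers which prove it. For a proper e-convex function $f$ on a Banach space $X$, we obtain the following answer.

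* The implication holds for all proper e-convex constraints if and only if $\dim\operatorname{dom}f\le1$. It holds for all continuous convex constraints if and only if $\dim\operatorname{dom}f\le1$ or $\operatorname{dom}f$ is weakly compact. In both cases one constraint detects any failure.
* It holds for all systems of at most $m$ continuous affine constraints if and only if all continuous linear images of $\operatorname{dom}f$ in $\mathbb R^{m+1}$ are e-convex. We call the supremum of these $m$ the *index* of $\operatorname{dom}f$.
* If $X$ is nonreflexive and has an equivalent locally uniformly rotund norm, each of $0,1,2,\dots,\infty$ is the index of the unit ball of some equivalent norm. If $X$ contains $\ell_\infty$, every bounded closed convex set with non-empty interior has index $0$.

The separation argument behind the second statement goes back to Klee [2]. The work closest to the third comes from approximation theory. Rmoutil [14] showed that, given a closed subspace $Y$ of finite codimension at least two in a nonreflexive Banach space, there is an equivalent norm for which $Y$ is not proximinal although every element of $Y^\perp$ attains its norm. The image of that unit ball in $X/Y$ is not e-convex, so his theorem already yields the value $0$. To obtain a positive finite index, one must spoil one image while keeping *all* images of smaller dimension e-convex. The value $\infty$ follows from a rotundity argument familiar in proximinality (cf. [15]). The result on $\ell_\infty$ strengthens Lindenstrauss' theorem [16] that this space has no equivalent locally uniformly rotund norm. Its proof combines the nested cube method of [16,17] with a variational choice of the radii.

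Section 2 collects the tools, and Sect. 3 puts the two conditions in elementary form. Convex constraints are treated in Sect. 4 and affine constraints in Sect. 5, both in Fréchet spaces. Section 6 studies the values of the index.

## 2 Preliminaries

Throughout, $X$ is a real Fréchet space with dual $X^*$. We write $\delta_C$ for the indicator function of $C$, and $\dim C$ for the dimension of its affine hull. A set $C$ is e-convex iff for each $x_0\notin C$ some continuous affine function vanishes at $x_0$ and is positive on $C$. Open convex sets, closed convex sets and convex subsets of a line are e-convex, and so is any intersection of e-convex sets. A function is e-convex iff its epigraph is.

Put $W:=X^*\times X^*\times\mathbb R$ and
$$c(x,(x^*,y^*,\alpha)):=\begin{cases}x^*(x),&\text{if }y^*(x)<\alpha,\\+\infty,&\text{otherwise.}\end{cases}$$
For $h:X\to\overline{\mathbb R}$, define
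$$h^c(w):=\sup_{x\in X}\{c(x,w)-h(x)\},\qquad h^{cc'}(x):=\sup_{w\in W}\{c(x,w)-h^c(w)\},$$
with $(+\infty)-(+\infty):=-\infty$. The same definitions apply on any separated locally convex space. If $h$ is proper and $h^*$ is its Fenchel conjugate, then
$$h^c(x^*,y^*,\alpha)=\begin{cases}h^*(x^*),&\text{if }y^*<\alpha\text{ on }\operatorname{dom}h,\\+\infty,&\text{otherwise.}\end{cases}\tag{1}$$
A subset of $W\times\mathbb R$ is *$e'$-convex* iff it is an intersection of sets $\operatorname{epi}(c(x,\cdot)-\gamma)$ with $(x,\gamma)\in X\times\mathbb R$.

**Lemma 2.1** ([6]; see [9, Lemma 2.2]) *If $h$ is proper and e-convex, then $h=h^{cc'}$.*

By (1), such a function agrees with $h^{**}$ on $\operatorname{dom}h$. Hence it has a continuous affine minorant and is lower semicontinuous at each point of its domain.

**Lemma 2.2** ([18, Th. 2.9.3]) *Let $h,g_1,\dots,g_m$ be proper convex functions, and suppose that some point of $\operatorname{dom}h$ makes all $g_i$ negative. Then there is $\lambda\in\mathbb R^m_+$ such that*
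$$\inf\{h(x):g_i(x)\le0\ \forall i\}=\inf\Big\{h(x)+\sum_i\lambda_ig_i(x):x\in\operatorname{dom}h\cap\bigcap_i\operatorname{dom}g_i\Big\}.$$

**Lemma 2.3** ([19]) *A non-empty bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its infimum on it.*

For $v\in\mathbb R^k$, write $v\succ0$ iff $v\neq 0$ and its first nonzero coordinate is positive, and $v\succeq0$ iff $v\succ0$ or $v=0$.

**Lemma 2.4** ([20]) *If $D\subseteq\mathbb R^k$ is convex and $0\notin D$, there is a linear map $M:\mathbb R^k\to\mathbb R^k$ with $Md\succ0$ for all $d\in D$.*

A norm is *locally uniformly rotund* (LUR) iff $\|x_n\|\le1=\|x\|$ and $\|x_n+x\|\to2$ imply $x_n\to x$. For such a norm, if $x^*\ne0$ attains its norm at a unit vector $x$, then
$$\|x_n\|\le1\ \text{ and }\ x^*(x_n)\to\|x^*\|\quad\Longrightarrow\quad x_n\to x.\tag{2}$$

**Lemma 2.5** *Separable Banach spaces* [21, Ch. II] *and order continuous Banach lattices* [22] *have equivalent LUR norms. A $\sigma$-Dedekind complete Banach lattice that is not order continuous contains an isomorphic copy of $\ell_\infty$* [23, Sect. 1.a].

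## 3 The Two Regularity Conditions

In (P), let $T\neq\emptyset$ and let $f$ and all $g_t$ be proper and e-convex. Put
$$A:=\{x:g_t(x)\le0\ \forall t\in T\},\qquad\Delta:=\operatorname{dom}f\cap\bigcap_{t\in T}\operatorname{dom}g_t,$$
and $g(x):=(g_t(x))_{t\in T}$. We assume $A\cap\operatorname{dom}f\ne\emptyset$. The perturbation function on $X\times\mathbb R^T$ is
$$\Phi(x,b):=\begin{cases}f(x),&\text{if }g(x)\le b,\\+\infty,&\text{otherwise.}\end{cases}$$
It is proper and e-convex [9, Prop. 5.1]. The conditions of [9] are the following.

$(C4_L)$ $T$ is at most countable and $\operatorname{cone}(g(\Delta)+\mathbb R_+^T)$ is a closed linear subspace of $\mathbb R^T$.

$(C5_L)$ The projection $\operatorname{Pr}_{W\times\mathbb R}(\operatorname{epi}\Phi^c)$ is $e'$-convex.

**Proposition 3.1**

(i) *If $T$ is finite, $(C4_L)$ holds if and only if some $\bar x\in\operatorname{dom}f$ satisfies $g_t(\bar x)<0$ for all $t$.*

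(ii) *If $\operatorname{dom}f$ is covered by countably many bounded sets, in particular if $X$ is a Banach space, then $(C4_L)$ forces $T$ to be finite.*

*Proof* Let $D:=g(\Delta)+\mathbb R^T_+$. Since $D-D=\mathbb R^T$, the set $\operatorname{cone}D$ is a subspace if and only if it equals $\mathbb R^T$.

(i) If $\bar x$ exists, then $0\in\operatorname{int}D$. Conversely, $(-1,\dots,-1)\in\operatorname{cone}D$ provides $\bar x$.

(ii) Let $B_1\subseteq B_2\subseteq\cdots$ be bounded sets covering $\operatorname{dom}f$, and suppose that $t_1,t_2,\dots$ are distinct indices. As $g_{t_n}$ has a continuous affine minorant, $g_{t_n}\ge-M_n$ on $B_n$ for some $M_n>0$. Take $b\in\mathbb R^T$ with $b_{t_n}=-nM_n$. If $b\in\operatorname{cone}D$, then $b\ge sg(x)$ for some $s\ge0$ and $x\in\Delta$. This gives $-nM_n\ge-sM_n$ for all large $n$, which is impossible. □

**Remark 3.1** In [9, Ex. 5.3], $X=\mathbb R^2$ and $T$ is infinite, so $(C4_L)$ fails there. Example 4.1 below is a replacement.

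**Proposition 3.2** *Suppose that $T$ is finite and $(C4_L)$ holds. Then $(C5_L)$ is equivalent to the following strict Farkas property.*

(SF) *For each continuous affine $\ell$ with $\ell>0$ on $A\cap\operatorname{dom}f$, there is $\mu\in\mathbb R_+^T$ such that $\ell+\sum_t\mu_tg_t>0$ on $\Delta$.*

*Proof* Let $R:=\operatorname{Pr}_{W\times\mathbb R}(\operatorname{epi}\Phi^c)$ and $F:=\Phi(\cdot,0)=f+\delta_A$. The inclusion $R\subseteq\operatorname{epi}(c(x,\cdot)-\gamma)$ says that $\Phi^{cc'}(x,0)\le\gamma$. By Lemma 2.1, this means $F(x)\le\gamma$. The intersection of the corresponding epigraphs is $\operatorname{epi}F^c$. Thus, as observed in [8], $(C5_L)$ means $R=\operatorname{epi}F^c$.

By (1), after reordering coordinates, $R=R_1\times R_2$ and $\operatorname{epi}F^c=\operatorname{epi}F^*\times H$, where
$$\begin{aligned}R_1&:=\{(x^*,r):\exists\lambda\in\mathbb R^T,\ \Phi^*(x^*,\lambda)\le r\},\\R_2&:=\{(y^*,\alpha):\exists\beta\in\mathbb R^T,\ y^*(x)+\beta b<\alpha\ \ \forall x\in\Delta,\ \forall b\ge g(x)\},\\H&:=\{(y^*,\alpha):y^*<\alpha\text{ on }A\cap\operatorname{dom}f\}.\end{aligned}$$
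We always have $\Phi^*(x^*,\lambda)\ge F^*(x^*)$, and for $\lambda\ge0$,
$$\Phi^*(x^*,-\lambda)=\sup_{x\in\Delta}\{x^*(x)-f(x)-\lambda g(x)\}.$$
So Lemma 2.2, applied to $f-x^*$, gives $R_1=\operatorname{epi}F^*$. This set is non-empty because $f$ has a continuous affine minorant. Since $R_2\subseteq H$, condition $(C5_L)$ reduces to $H\subseteq R_2$. In the definition of $R_2$, necessarily $\beta\le0$. With $\mu:=-\beta$ and $\ell:=\alpha-y^*$, the inclusion $H\subseteq R_2$ is (SF). □

**Remark 3.2** Under the same hypotheses, if $\ell$ has positive infimum on $A\cap\operatorname{dom}f$, then Lemma 2.2 applied to $\ell+\delta_{\operatorname{dom}f}$ provides $\mu$. Only an unattained zero infimum can violate (SF).

## 4 Convex Constraints

Continuous constraints are understood to be real-valued on the whole space.

**Proposition 4.1** *Let $C$ be a convex subset of a Banach space $Y$. Suppose that $\dim C\ge2$ and that $C$ is not weakly compact. Then there are a continuous convex function $g$ and a continuous affine function $\ell$ on $Y$ such that $g$ is negative somewhere on $C$, $\ell>0$ on $C\cap\{g\le0\}$, and no $\mu\ge0$ satisfies $\ell+\mu g>0$ on $C$.*

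*Proof* We first find a closed convex set $Z$ meeting $C$, a continuous affine $\ell$ and a point $q\in C$ with
$$\ell>0\text{ on }Z\cap C,\qquad\inf_{Z\cap C}\ell=0,\qquad\ell(q)<0.\tag{3}$$

*Case 1: $C$ is not closed.* After a translation, $0\in\operatorname{cl}C\setminus C$. Choose linearly independent $p,q\in C$, and $\ell\in Y^*$ with $\ell(p)=1$ and $\ell(q)=-1$. Choose $p_n\in C$ with $p_n\to0$ and $|\ell(p_n)|<1/n$. The points $z_n:=(np_n+p)/(n+1)$ lie in $C$, tend to $0$ and satisfy $\ell(z_n)>0$. The set
$$Z:=\Big\{\sum_n\theta_nz_n:\theta_n\ge0,\ \sum_n\theta_n\le1\Big\}$$
is compact and convex, and $\ell>0$ on $Z\setminus\{0\}$. So (3) holds.

*Case 2: $C$ is closed and bounded.* By Lemma 2.3, some $y^*\in Y^*$ does not attain its infimum $\iota$ on $C$. Fix $p\in C$, and take $Z:=(C+p)/2$ and $\ell:=y^*-(\iota+y^*(p))/2$. Then $\ell$ has the unattained infimum $0$ on $Z\subseteq C$, while $\inf_C\ell=(\iota-y^*(p))/2<0$.

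*Case 3: $C$ is unbounded.* Some $y_1^*\in Y^*$ is unbounded on $C$. Choose $y_2^*$ so that $y_1^*,y_2^*$ are linearly independent on the span of $C-C$. The image of $C$ under $(y_1^*,y_2^*)$ is an unbounded planar convex set with non-empty interior, so it contains a half-strip. Hence there is a continuous affine map $(\xi,\ell):Y\to\mathbb R^2$ under which the image of $C$ contains $[0,+\infty[\,\times[-1,1]$. Take $Z:=\{y:\ell(y)\ge e^{-\xi(y)}\}$.

Now let $d$ be the distance to $Z$, and put
$$g:=d^2-\ell.$$
This function is negative on $Z\cap C$. If $y\in C$ and $g(y)\le0$, then $\ell(y)\ge d(y)^2$. Thus $\ell(y)>0$ if $y\notin Z$, and the same holds for $y\in Z$ by (3).

Suppose that $\mu\ge0$ and $\ell+\mu g=(1-\mu)\ell+\mu d^2>0$ on $C$. Evaluating at $z\in Z\cap C$ gives $\mu<1$. Evaluating at $(1-s)z+sq$, with $0<s<1$, and using the convexity of $d$ gives
$$0<(1-\mu)\big((1-s)\ell(z)+s\ell(q)\big)+\mu s^2d(q)^2.$$
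Take the infimum over $z$, divide by $s$ and let $s\to0$. We obtain $(1-\mu)\ell(q)\ge0$, contrary to (3). □

**Theorem 4.1** *Let $f$ be a proper e-convex function on a Fréchet space $X$, and let $C:=\operatorname{dom}f$. The following are equivalent.*

(a) *$(C4_L)$ implies $(C5_L)$ for every system of continuous convex constraints.*

(b) *$(C4_L)$ implies $(C5_L)$ for every single continuous convex constraint.*

(c) *Either $\dim C\le1$, or $L(C)$ is weakly compact for every continuous linear map $L$ from $X$ into a Banach space.*

*If $X$ is a Banach space,* (c) *means that $\dim C\le1$ or $C$ is weakly compact.*

*Proof* The last assertion and (a) ⇒ (b) are clear.

(b) ⇒ (c). Suppose that $\dim C\ge2$ and that some $L(C)$ is not weakly compact. Appending two scalar coordinates to $L$, we may assume $\dim L(C)\ge2$. Apply Proposition 4.1 to $L(C)$. The constraint $g\circ L\le0$ satisfies $(C4_L)$, and $\ell\circ L$ violates (SF). By Proposition 3.2, (b) fails.

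(c) ⇒ (a). The set $C$ lies in a line or is weakly bounded, hence bounded. So a system satisfying $(C4_L)$ is finite, by Proposition 3.1. Let $\ell$ be continuous, affine and positive on $A\cap C$.

Assume first the second alternative in (c). Choose a continuous seminorm $\pi$ on whose unit ball $\ell$ and all $g_t$ are bounded above. These functions are real-valued and convex, so they are $\pi$-continuous and factor through the normed space $X/\pi^{-1}(0)$. The image of $C$ is weakly compact in the completion of that space, hence in the space itself. The constraints cut out a weakly closed subset of it. Therefore $\ell$ attains its infimum on $A\cap C$, and Remark 3.2 applies.

Assume now $\dim C\le1$. By Remark 3.2, we may suppose that $\ell(x_n)\to0$ for some $x_n\in A\cap C$. Then $\ell$ is nonconstant on a line containing $C$, and $x_n$ tends to its unique zero $x_0$ on that line. If $x_0\in\Delta$, lower semicontinuity of the $g_t$ at $x_0$ gives $x_0\in A\cap C$, which is impossible. So $\Delta$ is an interval that contains the $x_n$ but not $x_0$. Hence $\ell>0$ on $\Delta$, and $\mu=0$ works. □

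**Corollary 4.1** *For $f$ as above, $(C4_L)$ implies $(C5_L)$ for every system of proper e-convex constraints if and only if $\dim\operatorname{dom}f\le1$. Otherwise it fails for a single constraint.*

*Proof* The preceding argument for $\dim C\le1$ only needs each $g_t$ to be lower semicontinuous at the points of its domain. It therefore applies to e-convex constraints.

If $\dim\operatorname{dom}f\ge2$, let $G\subseteq\operatorname{dom}f$ be the relative interior of a triangle. It is the intersection of a plane with an open convex set, so it is e-convex. Theorem 4.1, applied to $\delta_G$, gives a continuous convex constraint $g$ for which $(C4_L)$ holds and (SF) fails. The objective $f$ with the e-convex constraint $g+\delta_G$ has the same set $\Delta=G$ and the same constraint values on it. So again $(C4_L)$ holds and (SF) fails. □

**Example 4.1** Let $X=\mathbb R^2$, $f=0$ and $g(x):=\max\{e^{-x_1}-x_2,0\}^2-x_2$. Then $g(0,1)=-1$, and $g(x)\le0$ implies $x_2>0$. If $\mu\geq 0$ and $x_2+\mu g>0$ everywhere, the point $(0,1)$ gives $\mu<1$. Taking $x_2=-s<0$ and $x_1\to+\infty$ gives $\mu s^2\ge(1-\mu)s$, which is false for small $s$. So $(C4_L)$ holds and $(C5_L)$ does not.

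## 5 Affine Constraints

**Definition 5.1** The *index* of a non-empty convex set $C\subseteq X$ is
$$\nu(C):=\sup\{m\ge0:L(C)\text{ is e-convex for every continuous linear }L:X\to\mathbb R^{m+1}\}.$$

The integers $m$ in this definition form an initial segment containing $0$. Affine maps may be used instead of linear ones.

The next lemma belongs to the finite-dimensional separation theory of [2]. We include a proof.

**Lemma 5.1** *If a non-empty set $D\subseteq\mathbb R^k$ and all its linear images are e-convex, then $D+\mathbb R^k_+$ is e-convex.*

*Proof* It suffices to show that the hypothesis passes from $D$ to $D+\mathbb R_+v$. Linear images of the latter set have the same form, so we only need to show that it is e-convex.

After a translation, let the point to be separated be $0\notin D+\mathbb R_+v$. If $0\notin D+\mathbb Rv$, the image of $D$ in $\mathbb R^k/\mathbb Rv$ provides a linear $h$ with $h>0$ on $D$ and $h(v)=0$. Otherwise $sv\in D$ for some $s>0$. Since $D$ is e-convex and $0\notin D$, some linear $h$ is positive on $D$, and then $h(v)>0$. In both cases $h>0$ on $D+\mathbb R_+v$. □

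**Theorem 5.1** *Let $f$ be a proper e-convex function on a Fréchet space, and let $m\ge1$ be an integer. Then $(C4_L)$ implies $(C5_L)$ for all systems of at most $m$ continuous affine constraints if and only if $m\le\nu(\operatorname{dom}f)$.*

*Proof* Put $C:=\operatorname{dom}f$, and suppose that $m\le\nu(C)$. Let $g_1,\dots,g_j$, with $j\le m$, be affine constraints satisfying $(C4_L)$, and let $\ell$ be as in (SF). With $D:=\{(g(x),\ell(x)):x\in C\}$, we have $0\notin D+\mathbb R_+^{j+1}$. By Lemma 5.1, some linear functional $(\mu,\mu_0)$ is positive on this set. Its coefficients are nonnegative, and evaluation at a point of $C$ where all $g_i$ are negative gives $\mu_0>0$. Dividing by $\mu_0$ proves (SF).

Conversely, suppose that an image of $C$ in $\mathbb R^{m+1}$ is not e-convex. A point witnessing this lies in the closure of the image. Translate that point to $0$ and project onto the linear span of the translated image. We obtain a continuous affine map $L:X\to\mathbb R^k$, with $2\le k\le m+1$, such that $D:=L(C)$ has non-empty interior, $0\notin D$, and no linear functional is positive on $D$.

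Choose a basis $d_1,\dots,d_k$ of $\mathbb R^k$ in $\operatorname{int}D$, and write
$$Lx=\sum_{i<k}g_i(x)d_i+\ell(x)d_k.$$
For small $\varepsilon>0$ we have $d_k-\varepsilon\sum_{i<k}d_i\in D$, so the constraints $g_1,\dots,g_{k-1}$ satisfy $(C4_L)$. If a point of $D$ had only nonpositive coordinates in this basis, convexity would give $0\in D$. Hence $\ell>0$ on $A\cap C$. Multipliers as in (SF) would define a linear functional positive on $D$, so (SF) fails. □

**Example 5.1** Let $f$ be the indicator of the unit ball of $C[0,1]$, with the constraint $x(0)\le0$. The function $\ell(x):=1-\int_0^1x$ is positive at the feasible points of the ball. The multiplier $\mu=0$ fails at $x\equiv1$. Each $\mu>0$ fails at a point of the ball with $x(0)=-1$ and integral close to $1$. So this ball has index $0$.

## 6 The Index of a Convex Body

In this section $X$ is a Banach space, and a *body* is a bounded closed convex set with non-empty interior. By Theorem 5.1, if $\operatorname{dom}f$ has finite index $m$, exactly $m+1$ affine constraints are needed to have $(C4_L)$ without $(C5_L)$.

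**Lemma 6.1** *Let $S$ be a compact metric space, and let $\lambda=(\lambda_1,\dots,\lambda_j):S\to\mathbb R^j$ be continuous with $\lambda\succeq0$. If every zero of $\lambda$ is an isolated point of $S$, there are $N_1,\dots,N_{j-1}\ge0$ with $\sum_{i<j}N_i\lambda_i+\lambda_j\ge0$ on $S$.*

*Proof* The inequality always holds at the zeros of $\lambda$, and deleting them leaves a compact space. So assume $\lambda\succ0$. Let $S_0:=S$ and $S_i:=\{\lambda_1=\dots=\lambda_i=0\}$. Then $\theta_j:=\lambda_j$ is positive on $S_{j-1}$.

Suppose that $\theta_{i+1}>0$ on $S_i$. The function $\lambda_i$ is nonnegative on $S_{i-1}$ and positive on the compact set $S_{i-1}\cap\{\theta_{i+1}\le0\}$. Hence $\theta_i:=N_i\lambda_i+\theta_{i+1}$ is positive on $S_{i-1}$ for large $N_i$. The function $\theta_1$ is the required combination. □

**Proposition 6.1** *Let $X$ be nonreflexive and have an equivalent LUR norm. For each $m\in\{0,1,2,\dots\}\cup\{\infty\}$, there is an equivalent norm on $X$ whose unit ball has index $m$.*

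*Proof* Give $X$ a LUR norm. Let first $m$ be finite, and put $k:=m+1$. Identify $X$ with $\mathbb R^k\times Y$, where $Y$ is a closed subspace of codimension $k$. Then $Y$ is nonreflexive and LUR.

*Step 1: Construction.* Let
$$\Gamma:=\{(u,r)\in\mathbb R^k\times\mathbb R:(u_1,\dots,u_k,-r)\succ0\}.$$
This convex cone contains one of $\pm v$ for every $v\ne0$. Moreover,
$$(u,r)\in\Gamma,\ u\ne0\quad\Longrightarrow\quad(u,r')\in\Gamma\ \text{ for all }r'\in\mathbb R.\tag{4}$$
Each vector of $\Gamma$ is a convex combination of rational vectors of $\Gamma$ with the same first nonzero position. Rescaling the rational vectors, we obtain a sequence $(v_n)$ that generates $\Gamma$ and satisfies $\|v_n\|_\infty\le1/(2n)$.

Let $e_1$ be the first unit vector of $\mathbb R^k$, and put $p:=(-e_1,1)$ and $\tau(u,r):=(-u,r)$. Let $S$ consist of $p$, the points $p+v_n$, and their images under $\tau$. This set is compact, and its only non-isolated points are $p$ and $\tau p$. Its convex hull $K$ is compact, is invariant under $\tau$, and lies in $\mathbb R^k\times[\frac12,\frac32]$. The reflected points have first coordinate at least $\frac12$, so
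$$\operatorname{cone}(K-p)=\Gamma\cup\{0\}.\tag{5}$$
Define
$$B:=\{(u,y)\in\mathbb R^k\times Y:\|y\|\le r\text{ for some }r\text{ with }(u,r)\in K\}.$$
This set is bounded, closed, convex and symmetric. The projection $U$ of $K$ on $\mathbb R^k$ is a symmetric convex set with non-empty interior, and $B\supseteq U\times\{\|y\|\le\frac12\}$. So $B$ is the unit ball of an equivalent norm.

*Step 2: Some image of $B$ in $\mathbb R^{k+1}$ is not e-convex.* By Lemma 2.3, there is $y_0^*\in Y^*$ of norm one that does not attain its norm. The image of $B$ under $(u,y)\mapsto(u,y_0^*(y))$ is
$$D=\{(u,s):|s|<r\text{ for some }r\text{ with }(u,r)\in K\}.$$
Since $(0,1)\notin\Gamma$, (5) gives $p\notin D$. Suppose that a linear $h$ is positive on $D-p$. As $K\subseteq\operatorname{cl}D$, we get $h\ge0$ on $\Gamma$. This cone contains $(e_1,r)$ for all $r$, so $h(0,1)=0$. But $(0,-1)\in D-p$, a contradiction.

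*Step 3: Every image of $B$ in $\mathbb R^k$ is e-convex.* Let $L:X\to\mathbb R^k$ be continuous and affine, with $0\notin L(B)$. We need a linear functional that is positive on $L(B)$. We may assume that $Lx_n\to0$ for some $x_n=(u_n,y_n)\in B$, since otherwise strong separation applies. Choose $r_n\ge\|y_n\|$ with $(u_n,r_n)\in K$. Passing to a subsequence, let $(u_n,r_n)\to(\bar u,\bar r)\in K$.

By Lemma 2.4, there are linear combinations $h_1,\dots,h_k$ of the components of $L$ with $(h_1,\dots,h_k)\succ0$ on $B$. If none of them depended on $y$, they would all vanish at $(\bar u,0)\in B$. So let $h_j$ be the first that depends on $y$, and write
$$h_i(u,y)=a_i(u)\quad(i<j),\qquad h_j(u,y)=a_j(u)-y^*(y),$$
where the $a_i$ are affine and $y^*\ne0$. Minimizing $h_j$ over $\|y\|\le r$ shows that
$$\lambda(u,r):=\big(a_1(u),\dots,a_{j-1}(u),\,a_j(u)-r\|y^*\|\big)\succeq0\quad\text{on }K.$$

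We claim that $\lambda(p)\ne0$. Otherwise, by (5), the linear part $\Lambda:\mathbb R^{k+1}\to\mathbb R^j$ of $\lambda$ satisfies $\Lambda\succeq0$ on $\Gamma$. Since $j\le k$, its kernel contains some $v=(u,r)\in\Gamma$. We have $\Lambda(0,1)=(0,\dots,0,-\|y^*\|)\ne0$, so $u\ne0$. By (4), $v+(0,1)\in\Gamma$. Its image under $\Lambda$ is $(0,\dots,0,-\|y^*\|)$, which contradicts $\Lambda\succeq0$. The same argument for $\lambda\circ\tau$ gives $\lambda(\tau p)\ne0$.

Lemma 6.1 now provides $N_i\ge0$ with $\sum_{i<j}N_i\lambda_i+\lambda_j\ge0$ on $S$, hence on $K$. Put $h:=\sum_{i<j}N_ih_i+h_j$. Then
$$h(u,y)\ge r\|y^*\|-y^*(y)\ge0\quad\text{whenever }(u,r)\in K,\ \|y\|\le r.\tag{6}$$
Since $h(x_n)\to0$ and $r_n\ge\frac12$, we have $y^*(y_n/r_n)\to\|y^*\|$. If $y^*$ attained its norm, (2) would make $x_n$ converge to a point of $B$ at which $L$ vanishes. So $y^*$ does not attain its norm, and the last inequality in (6) is strict. Thus $h>0$ on $B$. As $h$ is a linear combination of the components of $L$, Step 3 is proved.

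Steps 2 and 3 give $\nu(B)=k-1=m$.

*Step 4: The value $\infty$.* Let $B$ be the unit ball of the LUR norm. Let $L:X\to\mathbb R^k$ be continuous and affine, with $k$ arbitrary, $0\notin L(B)$ and $Lx_n\to0$ for some $x_n\in B$. Among the functions $h_i$ supplied by Lemma 2.4, let $h$ be the first that is not identically zero. Then $h\ge0$ on $B$ and $h(x_n)\to0$, so $h=\|x^*\|-x^*$ with $x^*\ne0$. By (2) and $0\notin L(B)$, the functional $x^*$ does not attain its norm. Hence $h>0$ on $B$. □

We next show that, in the presence of $\ell_\infty$, every body behaves like the ball in Example 5.1.

**Proposition 6.2** *If $X$ contains an isomorphic copy of $\ell_\infty$, every body $B\subseteq X$ has a continuous linear image in $\mathbb R^2$ that is not e-convex.*

*Proof* Identify the copy with $\ell_\infty$, and assume $0\in\operatorname{int}B$. Let $\varphi$ be the Minkowski functional of $B$, and let $B^\circ:=\{x^*:x^*\le1\text{ on }B\}$. This set is weak\* compact, $\varphi(x)=\max_{x^*\in B^\circ}x^*(x)$, and $B=\{\varphi\le1\}$. Fix $a,\kappa>0$ such that
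$$2a\|y\|_\infty\le\varphi(y)\le\kappa\|y\|_\infty\qquad(y\in\ell_\infty).$$

For $N\subseteq\mathbb N$, let $Q(N)$ be the set of $y\in\ell_\infty$ supported in $N$ with $\|y\|_\infty\le1$, and put $|x^*|(N):=\sup_{Q(N)}x^*$. For $x^*\in B^\circ$, this set function is finitely additive and bounded by $\kappa$. Consequently, every infinite set has infinite subsets on which $|x^*|$ is arbitrarily small.

*Step 1: A recursive construction.* Start with $u_0:=0$, $N_0:=\mathbb N$ and $r_0:=1$. Suppose that $u_{n-1}\in\ell_\infty$ vanishes on the infinite set $N_{n-1}$ and that $r_{n-1}\ge1$. For $r\ge0$, put
$$\psi_n(r):=\sup_{y\in Q(N_{n-1})}\varphi(u_{n-1}+ry)=\sup_{x^*\in B^\circ}\big\{x^*(u_{n-1})+r|x^*|(N_{n-1})\big\}.$$
This function is $\kappa$-Lipschitz and satisfies $\psi_n(r)\ge2ar$. Hence $\psi_n(r)-ar$ attains its minimum $\gamma_n$ over $[r_{n-1},+\infty[$ at some $r_n$, and $\gamma_n\ge ar_n$.

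With $t:=1/(\kappa n)$, minimality gives $\psi_n(r_n+t)\ge\psi_n(r_n)+at$. Choose $x_n^*\in B^\circ$ with
$$x_n^*(u_{n-1})+(r_n+t)|x_n^*|(N_{n-1})>\psi_n(r_n)+at/2.$$
Using the definition of $\psi_n(r_n)$ for the first inequality below, and $t|x_n^*|(N_{n-1})\le1/n$ for the second, we get
$$|x_n^*|(N_{n-1})>\frac a2,\qquad x_n^*(u_{n-1})+r_n|x_n^*|(N_{n-1})>\psi_n(r_n)-\frac1n.$$
Choose an infinite $N_n\subseteq N_{n-1}$ with $|x_n^*|(N_n)<1/n$, and with $|x_n^*|(N_n)$ so small that both inequalities persist for $N_{n-1}\setminus N_n$ in place of $N_{n-1}$. As $r_n\ge1$, there is $y_n\in r_nQ(N_{n-1}\setminus N_n)$ such that, with $u_n:=u_{n-1}+y_n$,
$$x_n^*(y_n)>\frac a2,\qquad x_n^*(u_n)>\psi_n(r_n)-\frac1n.\tag{7}$$
This completes the recursion.

*Step 2: Passing to the limit.* We have $u_n+r_nQ(N_n)\subseteq u_{n-1}+r_nQ(N_{n-1})$, so
$$\gamma_{n+1}\le\psi_{n+1}(r_n)-ar_n\le\gamma_n.$$
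Thus $(\gamma_n)$ converges, and $(r_n)$ increases to a finite limit $\rho\le\gamma_1/a$. It follows that $\psi_n(r_n)=\gamma_n+ar_n$ tends to some $\omega>0$. By the Lipschitz bound, the positive numbers $\omega_n:=\psi_n(\rho)$ also tend to $\omega$.

The $y_n$ have disjoint supports and $\|y_n\|_\infty\le\rho$. For $J\subseteq\mathbb N$, let $y_J\in\ell_\infty$ be the coordinatewise sum of the $y_j$, $j\in J$, and put $x:=y_{\mathbb N}$. If $J\subseteq\{n,n+1,\dots\}$, then $x-y_J\in u_{n-1}+\rho Q(N_{n-1})$, whence
$$\varphi(x-y_J)\le\omega_n.\tag{8}$$
Taking $J=\emptyset$ gives $\varphi(x)\le\omega$. Since $x-u_n\in\rho Q(N_n)$, (7) gives $x_n^*(x)\ge\psi_n(r_n)-(1+\rho)/n$. Therefore
$$\varphi(x)=\omega=\lim_nx_n^*(x).\tag{9}$$
For $j\in J\subseteq\{n,n+1,\dots\}$, apply (8) to $J\setminus\{j\}$ and use (7) to obtain
$$x_j^*(x-y_J)\le\omega_n-a/2.\tag{10}$$

*Step 3: Two functionals.* Choose recursively infinite sets $\mathbb N=J_1\supseteq J_2\supseteq\cdots$ with $J_n\subseteq\{n,n+1,\dots\}$, and weak\* cluster points $z_n^*\in B^\circ$ of $(x_j^*)_{j\in J_n}$, such that
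$$|z_i^*(y_{J_n})|\le1/n\qquad(i<n).\tag{11}$$
To find $J_n$, split $J_{n-1}\cap\{n,n+1,\dots\}$ into infinitely many infinite sets $I$. For each $i<n$ we have $\sum_I|z_i^*(y_I)|\le\kappa\rho$, so one of these sets satisfies (11).

Put $w_n:=(x-y_{J_n})/\omega_n$, which belongs to $B$ by (8). From (9), (11) and (10), respectively,
$$z_i^*(x/\omega)=1,\qquad\lim_nz_i^*(w_n)=1,\qquad z_i^*(w_n)\le1-\frac a{2\omega_n}\ \text{ if }i\ge n.$$
Let $v^*:=\sum_{i\geq 1}2^{-i}z_i^*$, and let $z^*$ be a weak\* cluster point of $(z_i^*)$. Then
$$v^*(x/\omega)=1,\qquad v^*(w_n)\to1,\qquad z^*(w_n)\le1-\frac a{2\omega_n}.\tag{12}$$

If $w\in B$ and $v^*(w)=1$, then $z_i^*(w)=1$ for all $i$, and so $z^*(w)=1$. Hence $D:=(v^*,z^*)(B)$ meets the line $\{1\}\times\mathbb R$ exactly at $(1,1)$. By (12) and boundedness, $\operatorname{cl}D$ contains a point $(1,\eta)$ with $\eta<1$. The midpoint of these two points is not in $D$. An affine function positive on $D$ is positive at $(1,1)$ and nonnegative at $(1,\eta)$, so it cannot vanish at the midpoint. Thus $D$ is not e-convex. □

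We can now state the main result of this section.

**Theorem 6.1** *Let $X$ be a Banach space.*

(i) *If $X$ is reflexive, every body in $X$ has index $\infty$.*

(ii) *If $X$ is nonreflexive and has an equivalent LUR norm, each of $0,1,2,\dots,\infty$ is the index of the unit ball of an equivalent norm.*

(iii) *If $X$ contains an isomorphic copy of $\ell_\infty$, every body in $X$ has index $0$.*

*If $X$ is separable, or is a $\sigma$-Dedekind complete Banach lattice, exactly one of these cases applies.*

*Proof* In case (i), bodies are weakly compact, so their finite-dimensional images are compact. Parts (ii) and (iii) are Propositions 6.1 and 6.2. The three conclusions are mutually exclusive, and Lemma 2.5 shows that the cases cover the two classes mentioned. □

**Corollary 6.1** *Let $X$ be any nonreflexive Banach space, and let $m\ge1$ be an integer. There is a bounded closed convex set $C\subseteq X$ such that, for $f=\delta_C$, condition $(C4_L)$ implies $(C5_L)$ for all systems of at most $m$ continuous affine constraints, but not for some system of $m+1$ such constraints.*

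*Proof* The space $X$ has a separable nonreflexive closed subspace. By Theorem 6.1, that subspace contains a body $C$ of index $m$. By the Hahn–Banach theorem, $C$ has the same index in $X$. Now apply Theorem 5.1. □

## 7 Conclusions

For finite systems, what separates $(C4_L)$ from $(C5_L)$ is a Farkas lemma for strict inequalities. In a Banach space, and apart from domains of dimension at most one, this lemma holds for all continuous convex constraints satisfying $(C4_L)$ exactly when the domain of the objective is weakly compact. For affine constraints it is governed by the finite-dimensional images of the domain. In a nonreflexive Banach space no fixed number of affine constraints suffices to test it, even on bounded closed domains.

Two cases are not settled here. One is the range of the index on bodies in Banach spaces that neither have an equivalent LUR norm nor contain $\ell_\infty$. The other is the analogue of Theorem 5.1 for infinite affine systems, which can satisfy $(C4_L)$ only in non-normable spaces.

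## References

1. Fenchel, W.: A remark on convex sets and polarity. Comm. Sém. Math. Univ. Lund, Tome Supplémentaire, 82–89 (1952)
2. Klee, V.: Maximal separation theorems for convex sets. Trans. Amer. Math. Soc. **134**, 133–147 (1968)
3. Klee, V., Maluta, E., Zanco, C.: Basic properties of evenly convex sets. J. Convex Anal. **14**, 137–148 (2007)
4. Goberna, M.A., Jornet, V., Rodríguez, M.M.L.: On linear systems containing strict inequalities. Linear Algebra Appl. **360**, 151–171 (2003)
5. Rodríguez, M.M.L., Vicente-Pérez, J.: On evenly convex functions. J. Convex Anal. **18**, 721–736 (2011)
6. Martínez-Legaz, J.E., Vicente-Pérez, J.: The e-support function of an e-convex set and conjugacy for e-convex functions. J. Math. Anal. Appl. **376**, 602–612 (2011)
7. Fajardo, M.D., Goberna, M.A., Rodríguez, M.M.L., Vicente-Pérez, J.: Even Convexity and Optimization: Handling Strict Inequalities. Springer, Cham (2020)
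8. Fajardo, M.D.: Regularity conditions for strong duality in evenly convex optimization problems. An application to Fenchel duality. J. Convex Anal. **22** (2015)
9. Fajardo, M.D., Rodríguez, M.M.L., Vidal, J.: Lagrange duality for evenly convex optimization problems. J. Optim. Theory Appl. **168**, 109–128 (2016)
10. Fajardo, M.D., Vidal, J.: Stable strong Fenchel and Lagrange duality for evenly convex optimization problems. Optimization **65**, 1675–1691 (2016)
11. Fajardo, M.D., Grad, S.-M., Vidal, J.: New duality results for evenly convex optimization problems. arXiv:1904.10478 (2019)
12. Fajardo, M.D., Vidal, J.: Lagrange duality on DC evenly convex optimization problems via a generalized conjugation scheme. arXiv:2403.11248 (2024)
13. Boţ, R.I.: Conjugate Duality in Convex Optimization. Springer, Berlin (2010)
14. Rmoutil, M.: Norm-attaining functionals and proximinal subspaces. arXiv:1503.06112 (2015)
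15. Kadets, V., López-Pérez, G., Martín, M.: Some geometric properties of Read's space. arXiv:1704.00791 (2017)
16. Lindenstrauss, J.: Weakly compact sets—their topological properties and the Banach spaces they generate. In: Symposium on Infinite-Dimensional Topology. Ann. of Math. Studies, vol. 69, pp. 235–273. Princeton University Press, Princeton (1972)
17. Partington, J.R.: Equivalent norms on spaces of bounded functions. Israel J. Math. **35**, 205–209 (1980)
18. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, New Jersey (2002)
19. James, R.C.: Weakly compact sets. Trans. Amer. Math. Soc. **113**, 129–140 (1964)
20. Hammer, P.C.: Maximal convex sets. Duke Math. J. **22**, 103–106 (1955)
21. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
22. Davis, W.J., Ghoussoub, N., Lindenstrauss, J.: A lattice renorming theorem and applications to vector-valued processes. Trans. Amer. Math. Soc. **263**, 531–540 (1981)
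23. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces II. Function Spaces. Springer, Berlin (1979)
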